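\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\begin{center}
{\Large\bf Four Visits per Subject Give Root-$n$ Inference in Geodesic Mixed Effects Models on Manifolds with Unknown Regular Noise of Fixed Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the geodesic mixed effects model, each subject follows a random geodesic that is observed at a few random times through noise that preserves Fr\'echet means. The existing theory for its fixed effects requires the noise to vanish as the number $n$ of subjects grows. We remove this requirement when each subject has four visits, at independent times with a density bounded above and below. The noise law is unknown, is shared by the subjects, and may vary with location. In any compact uniquely geodesic space, a convex minimum distance estimator is consistent if the noise operator is injective and the fixed effect is unique. On a convex ball of a Riemannian manifold, the estimator attains the rate $n^{-1/2}$ if the noise is regular, meaning that its operator maps the smooth functions onto the smooth functions and its Fr\'echet Hessian is nonsingular. This rate is uniform over all random effects distributions in a smaller ball that satisfy the usual nondegeneracy conditions of Fr\'echet regression, and no smoothing parameter is needed. An accompanying confidence set has finite-sample coverage under arbitrary centered noise, and has diameter $O_P(n^{-1/2})$ under the preceding conditions. If the smaller ball is not flat, no confidence set based on three visits has both properties.
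\end{abstract}

\noindent KEY WORDS: Random effects; Random objects; Fr\'echet regression; Measurement error; Nonparametric mixtures; Honest confidence sets.

\section{Introduction}

Many longitudinal studies record a covariance matrix, a direction, a shape or a distribution at each visit. Typically there are many subjects, few visits per subject, and substantial measurement error. For scalar responses this is the setting of the linear mixed model (Laird and Ware, 1982). Its fixed effects can be estimated at rate $n^{-1/2}$ whatever the size of the errors, without knowing the law of the errors or of the random effects.

Bhattacharjee and M\"uller (2023) carried this model over to a geodesic metric space by replacing random lines with random geodesics. The observations on subject $i$ are
\begin{equation}\label{eq:model}
Y_{ij}=\mathcal P_{ij}\{\gamma_i(T_{ij})\},
\end{equation}
where $\gamma_i$ is a latent geodesic and the $\mathcal P_{ij}$ are i.i.d.\ random maps such that $\mathcal P_{ij}(x)$ has Fr\'echet mean $x$. The fixed effect is the global Fr\'echet regression (Petersen and M\"uller, 2019) of the endpoints of $\gamma_i$ on a covariate $Z_i$. Their theory assumes a noise variance of order $\sigma_n^2$, with $\sigma_n\to0$ and $n\sigma_n^2\to\infty$. It gives the rate $\sigma_n^{1/2}$, which is slower than $n^{-1/4}$. As they note, the Euclidean model needs no such assumption.

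Recruiting more subjects does not make an instrument more precise, so noise of fixed size is the case of practical interest. The obstacle is that Fr\'echet means have no tower property (see McCormack and Hoff, 2022, Appendix B). Errors that are centered within each subject need not cancel across subjects. We show that they can nevertheless be corrected for, with four visits per subject and a visit time density bounded above and below.

\begin{enumerate}
\item In every compact uniquely geodesic space, a model with injective noise is identified among \emph{all} models with centered noise, including those where each subject has its own noise law. A unique fixed effect is estimated consistently (Theorem~\ref{thm:id}).
\item On a convex Riemannian ball with regular noise, smooth functionals of the random effects distribution obey a Lipschitz bound in terms of the observed law (Theorem~\ref{thm:lip}). This gives the rate $n^{-1/2}$ for a nondegenerate fixed effect, and a confidence set of that diameter whose coverage does not depend on regularity (Theorem~\ref{thm:rate}). The trajectories must stay in a smaller ball. Their law may be discrete, singular or continuous.
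\item If the smaller ball is not flat, no such confidence set exists with three visits. With two visits, no estimator is consistent for all regular noise laws (Theorem~\ref{thm:three}).
\end{enumerate}

Regularity plays the role of ordinary smoothness in deconvolution. It holds, for example, for truncated Laplace noise of any scale on spherical caps, hyperbolic spaces and positive definite matrices.

Earlier work on longitudinal data in curved spaces makes other assumptions or has other targets. Schiratti et al.\ (2017) specify parametric laws for random effects and errors. Dai, Lin and M\"uller (2021) add the errors in the tangent space at the population mean. Chang and Hu (2026) obtain minimax rates assuming that latent and observed responses have the same marginal Fr\'echet mean, and point out that conditional centering as in \eqref{eq:model} does not imply this. Matabuena and C\'amara (2026) study prediction in metric spaces under a working random effects model.

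The closest results concern repeated measurements of a latent variable that does not move. Additive errors of unknown law are treated by Delaigle, Hall and Meister (2008). Hu and Schennach (2008) introduced the combination of three measurements, injective operators and a centering condition, and Guo et al.\ (2026) study functional estimation in models of that kind. Vandermeulen and Scott (2019) proved that four observations per group determine a finite mixture with linearly independent components among all finite mixtures, and that three need not. Newman (2026) studies uniqueness among all mixing laws. Our Lemma~\ref{lem:static} belongs to this line of work, and we claim no novelty for it. Wei and Nguyen (2022) give inverse bounds for finite mixtures with parametric components. The main new result here is the Lipschitz bound, in which the noise and the mixing law are both nonparametric, the competing model is unrestricted, and no subject is measured twice at the same time.

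The key idea is to regard the law $Q$ of one visit $(T,Y)$ of a given subject as the random effect. Four visits reveal the population average of every polynomial of degree four in $Q$. The laws generated by \eqref{eq:model} satisfy many quadratic equations, because a geodesic solves the score equation of Fr\'echet regression on time. The sum of squares of these equations is a nonnegative quartic. We show that every smooth function of the geodesic equals a quartic in $Q$, up to an error bounded by a multiple of this sum of squares. These polynomials depend on the unknown noise, but they are used only in the proof. They play the role of the dual certificates in super-resolution (Cand\`es and Fernandez-Granda, 2014).

Section~\ref{sec:model} describes the model, Section~\ref{sec:theory} the estimator and the main results, and Section~\ref{sec:ex} examples of regular noise. All proofs are in the Appendix.

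\section{Preliminaries and Model}\label{sec:model}

\subsection{Preliminaries on the response space}

Throughout, $(\M,d)$ is a compact metric space in which any two points are joined by exactly one constant speed minimizing geodesic $\gamma:[0,1]\to\M$. Examples are the Wasserstein space of distributions on a compact interval and closed balls in phylogenetic tree space. The set $\G$ of geodesics is compact in the uniform metric. Hence $\gamma\mapsto(\gamma(0),\gamma(1))$ is a homeomorphism, and we identify $\G$ with $\M^2$. The $\ell_2$ product metric is also written $d$.

We write $Pg=\int g\,dP$. A Fr\'echet mean of a law $P$ on $\M$ is a minimizer over $\M$ of its Fr\'echet function $x\mapsto\int d^2(x,y)P(dy)$. For rates of convergence we assume the following.

\begin{itemize}
\item[(G)] $\M$ is a geodesically convex closed ball with center $o$ in a smooth Riemannian manifold of dimension $m$. It lies in a larger open normal ball around $o$, in which any two points are joined by a unique geodesic, this geodesic is minimizing, and $\log_xy$ is smooth in $(x,y)$.
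\end{itemize}

This holds for every ball in a Hadamard manifold, every spherical cap smaller than a hemisphere, and every sufficiently small ball in any manifold. Under (G) we use normal coordinates at $o$, so that $\M$ is a Euclidean ball and $\log_xy\in\mathbb R^m$. We also fix closed balls $D$ and $D^+$ centered at $o$, with $D\subset\operatorname{int}D^+$ and $D^+\subset\operatorname{int}\M$.

\subsection{Preliminaries on perturbations}

A \emph{perturbation kernel} on a closed set $D\subset\M$ is a weakly continuous family of laws $K(x)=K(x,dy)$ on $\M$, $x\in D$, such that $x$ is the unique Fr\'echet mean of $K(x)$. In \eqref{eq:model}, $K(x)$ is the law of $\mathcal P_{ij}(x)$. Put $Kg(x)=\int g(y)K(x,dy)$. The kernel is \emph{injective} if $\int K(x)\,\nu(dx)=0$ implies $\nu=0$ for finite signed measures $\nu$ on $D$.

Under (G), a perturbation kernel on $D^+$ is \emph{regular} if it satisfies two conditions.
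\begin{itemize}
\item[(K1)] $K$ maps $C^\infty(\M)$ onto $C^\infty(D^+)$.
\item[(K2)] For each $x\in D^+$, the Fr\'echet function of $K(x)$ has a nonsingular Hessian at $x$.
\end{itemize}
Condition (K1) says that the noise preserves smoothness and that every smooth function of the true position has a smooth unbiased estimator. It implies injectivity. Condition (K2) is automatic in nonpositive curvature. Neither condition requires small noise.

\subsection{Random effects model and fixed effects}

We first describe a large model, in which centering is the only restriction. Let $\W=[0,1]\times\M$. Let $\A$ be the set of pairs $(\gamma,Q)$, with $\gamma\in\G$ and $Q$ a law on $\W$, such that
\[
\int w(t)\{d^2(x,y)-d^2(\gamma(t),y)\}\,Q(dt,dy)\ge0
\]
for all $x\in\M$ and all continuous $w\ge0$. Equivalently, for almost every $t$ under the time marginal of $Q$, the point $\gamma(t)$ is a Fr\'echet mean of the conditional law of $Y$ given $T=t$. The set $\A$ is closed under weak convergence, hence compact.

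Covariates take values in a compact set $\mathcal S\subset\mathbb R^p$ that is not contained in a hyperplane. Let $\PP$ be the compact convex set of all laws on $\mathcal S\times\A$. Under $\mu\in\PP$, the triples $(Z_i,\gamma_i,Q_i)$, $i=1,\dots,n$, are i.i.d.\ with law $\mu$. Given these, the visits $W_{ij}=(T_{ij},Y_{ij})$, $j=1,\dots,4$, are independent with law $Q_i$. We observe the $Z_i$ and $W_{ij}$. Any further visits are ignored.

Model \eqref{eq:model} is a submodel of $\PP$. Let $\tau$ denote the law of the visit times.
\begin{itemize}
\item[(A1)] $\tau$ has a density on $[0,1]$ that is bounded away from zero and infinity.
\end{itemize}
Let $\G_D$ be the set of geodesics lying in $D$, and put
\[
Q_\gamma(dt,dy)=\tau(dt)\,K(\gamma(t),dy).
\]
Then $\PP(K)$ consists of those $\mu\in\PP$ under which $\gamma\in\G_D$ and $Q=Q_\gamma$ almost surely. The joint law of $(Z,\gamma)$ is otherwise arbitrary. The statistician knows none of $K$, $\tau$ and $D$.

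Fix $z\in\mathcal S$. With $\Sigma_\mu^+$ the Moore--Penrose inverse of the covariance matrix $\Sigma_\mu$ of $Z$, define
\[
s_\mu(Z)=1+(Z-\E_\mu Z)^\top\Sigma_\mu^+(z-\E_\mu Z),\qquad
M_k(x;\mu)=\E_\mu\{s_\mu(Z)\,d^2(x,\gamma(k))\},
\]
for $k=0,1$. The \emph{fixed effect} $\zeta(\mu)$ is the set of pairs $(\zeta_0,\zeta_1)$ such that $\zeta_k$ minimizes $M_k(\cdot\,;\mu)$. We use the standard conditions of Fr\'echet regression, imposed on the true model only.
\begin{itemize}
\item[(R0)] $\Sigma_\mu$ is nonsingular and $\zeta(\mu)$ is a single pair.
\item[(R1)] In addition, for some $c_0>0$, the eigenvalues of $\Sigma_\mu$ are at least $c_0$, and $M_k(x;\mu)-M_k(\zeta_k;\mu)\ge c_0\,d^2(x,\zeta_k)$ for $x\in\M$ and $k=0,1$.
\end{itemize}

\section{Estimation and theory}\label{sec:theory}

We fit the large model $\PP$ by minimum distance, using a kernel mean embedding (Gretton et al., 2012). Let $\Phi$ be a continuous map from $\W$ to a separable Hilbert space such that $\nu\mapsto\int\Phi\,d\nu$ is injective on finite signed measures. One may take $\Phi=(2^{-l}g_l)_{l\ge1}$, with $(g_l)$ dense in the unit ball of $C(\W)$.

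Under (G) we always make the following choice. Put $q=m+1$ and place $\W$ in the interior of a cube, whose opposite faces are identified to give a torus $\T^q$. Let $H^k$ be the Sobolev space of order $k$ on $\T^q$, with norm $\|\cdot\|_k$ and dual $H^{-k}$. Take $\Phi(w)=\delta_w\in H^{-q}$. Equivalently, $\Phi$ consists of the Fourier features with weights $(1+|\xi|^2)^{-q/2}$.

Let $\varphi(Z)$ be the vector of monomials in $Z$ of degree at most two, including the constant. Define
\[
\hat\LL_n=\frac1n\sum_{i=1}^n\varphi(Z_i)\otimes\Phi(W_{i1})\otimes\cdots\otimes\Phi(W_{i4}),\qquad
\LL(\mu)=\E_\mu\{\varphi(Z)\otimes(Q\Phi)^{\otimes4}\},
\]
and $B=\sup|\varphi|\,\sup\|\Phi\|^4$. Choose $\hat\mu\in\PP$ with
\begin{equation}\label{eq:est}
\|\LL(\hat\mu)-\hat\LL_n\|\le\inf_{\mu'\in\PP}\|\LL(\mu')-\hat\LL_n\|+Bn^{-1/2},
\end{equation}
and choose $\hat\zeta\in\zeta(\hat\mu)$. The minimization in \eqref{eq:est} is convex. Taking $\hat\mu$ from a fixed countable dense subset of $\PP$ makes these choices measurable.

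Following the neighborhood method of Donoho (1988), define for $0<\alpha<1$
\[
\mathcal C_n=\bigcup\big\{\zeta(\mu'):\mu'\in\PP,\ \|\LL(\mu')-\hat\LL_n\|\le r_n\big\},\qquad
r_n=\frac{B\{1+\sqrt{2\log(1/\alpha)}\}}{\sqrt n}.
\]

\begin{thm}\label{thm:id}
Let $\M$ be compact and uniquely geodesic.
\begin{itemize}
\item[(i)] For every $\mu\in\PP$ and every $n$, $\zeta(\mu)\subset\mathcal C_n$ on an event of probability at least $1-\alpha$.
\item[(ii)] Assume (A1), let $K$ be injective, and let $\mu\in\PP(K)$. No other member of $\PP$ gives the same law to $(Z,W_1,\dots,W_4)$.
\item[(iii)] Under the conditions of (ii) and (R0), both $d(\hat\zeta,\zeta(\mu))$ and $\operatorname{diam}\mathcal C_n$ tend to zero in probability.
\end{itemize}
\end{thm}

The proof of (ii) conditions on four nearly simultaneous visits. Such events are rare, so this argument does not yield the parametric rate. The next result uses the geodesic equation to exploit visits at separated times.

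It also allows departures from a common noise law. For $\mu\in\PP$ whose trajectories lie in $D$, put
\[
\rho_K^2(\mu)=\E_\mu\|Q-Q_\gamma\|_{-2q}^2 .
\]
This is zero when $\mu\in\PP(K)$. A set of functions is \emph{bounded in $C^\infty$} if its derivatives of each order are uniformly bounded.

\begin{thm}\label{thm:lip}
Assume (G) and (A1), let $K$ be regular, and let $\mathcal F$ be bounded in $C^\infty(\M^2)$. There is a constant $C$ such that, for every $\mu\in\PP$ with trajectories in $D$ and every $\mu'\in\PP$,
\[
\sup_{h\in\mathcal F}\big|\E_{\mu'}\{\varphi(Z)h(\gamma)\}-\E_\mu\{\varphi(Z)h(\gamma)\}\big|
\le C\big\{\|\LL(\mu')-\LL(\mu)\|+\rho_K^2(\mu)\big\}.
\]
\end{thm}

Nothing is required of $\mu'$. Its noise may be non-injective and subject-specific, and its visit times may depend on the trajectory. This is why the estimator needs no regularization.

\begin{thm}\label{thm:rate}
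Assume (G) and (A1), let $K$ be regular, and let $\mathcal F$ be bounded in $C^\infty(\M^2)$. For all $n$ and all $\mu\in\PP$ with trajectories in $D$,
\[
\Big[\E\sup_{h\in\mathcal F}|\E_{\hat\mu}h(\gamma)-\E_\mu h(\gamma)|^2\Big]^{1/2}\le C\{n^{-1/2}+\rho_K^2(\mu)\}.
\]
If $\mu$ also satisfies (R1), then
\[
\big[\E\,d^2(\hat\zeta,\zeta(\mu))\big]^{1/2}\le C\{n^{-1/2}+\rho_K^2(\mu)\},\qquad
\E\operatorname{diam}\mathcal C_n\le C\{r_n+\rho_K^2(\mu)\}.
\]
The constants depend on $\mu$ only through $c_0$. In particular, all three bounds are $O(n^{-1/2})$ for $\mu\in\PP(K)$.
\end{thm}

Here the empty set has diameter zero, and statements about the diameter refer to outer expectation or probability. The first bound covers, for example, the mean squared speed $\E\,d^2(\gamma(0),\gamma(1))$.

The rate $n^{-1/2}$ cannot be improved, even if the geodesics are observed exactly. If they are constant and take two nearby values independently of $Z$, then estimating $\zeta$ amounts to estimating a binomial proportion.

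The noiseless kernel $K(x)=\delta_x$ is regular. Theorem~\ref{thm:rate} therefore also covers small noise of arbitrary shape, with the same estimator.

\begin{cor}\label{cor:small}
Assume (G), (A1) and (R1). Suppose that, $\mu$-almost surely, $\gamma\in\G_D$, the time marginal of $Q$ is $\tau$, and $\int d^2(\gamma(t),y)\,Q(dt,dy)\le\sigma^2$. Then
\[
[\E\,d^2(\hat\zeta,\zeta(\mu))]^{1/2}\le C(n^{-1/2}+\sigma^4).
\]
\end{cor}

On manifolds and with four visits, this improves on the rate $\sigma_n^{1/2}$ of Bhattacharjee and M\"uller (2023, Theorem 3). Our last theorem shows that the fourth visit is needed.

\begin{thm}\label{thm:three}
Assume (G) and (A1), and suppose that the curvature tensor is nonzero at an interior point of $D$. Let $r\in\{2,3\}$. There are a regular kernel $K$, a perturbation kernel $K'$, and models $\mu\in\PP(K)$ and $\mu'\in\PP(K')$ satisfying (R1), such that $(Z,W_1,\dots,W_r)$ has the same law under both models while $\zeta(\mu)\ne\zeta(\mu')$. For $r=2$, $K'$ can also be taken regular.
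\end{thm}

A confidence set that uses three visits and has coverage $1-\alpha$ throughout model \eqref{eq:model} must thus contain both $\zeta(\mu)$ and $\zeta(\mu')$ with probability at least $1-2\alpha$. For $\alpha<1/2$, its diameter does not tend to zero under the regular model $\mu$.

\section{Examples of regular perturbations}\label{sec:ex}

Assume (G). Call the noise \emph{of Laplace type} if, for $x$ in a neighborhood of $D^+$, $K(x)$ is the law of $\exp_x\xi$, where $\xi$ has density
\[
k(x,\xi)\exp\big[-\{\xi^\top\Sigma(x)^{-1}\xi\}^{1/2}\big].
\]
Here $\Sigma(x)$ is smooth and positive definite. The function $k\ge0$ is smooth, satisfies $k(x,0)>0$, and vanishes unless $\xi=\log_xy$ with $y$ in a fixed compact subset of $\operatorname{int}\M$.

\begin{prop}\label{prop:ex}
\begin{itemize}
\item[(i)] Noise of Laplace type satisfies (K1) if and only if it is injective on $D^+$. This property persists under sufficiently small changes of $k$ and $\Sigma$ in $C^\infty$.
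\item[(ii)] Let $\M$ lie in a sphere of dimension $m\ge2$, or in a simply connected symmetric space of nonpositive curvature. Then all noise of Laplace type whose density with respect to Riemannian volume is a function of $d(x,y)$ is regular.
\end{itemize}
\end{prop}

Part (ii) covers smoothly truncated densities proportional to $\exp\{-d(x,y)/\sigma\}$ for every $\sigma>0$, including on positive definite matrices with the affine-invariant metric. By (i), nearby anisotropic and location-dependent laws also satisfy (K1). Appendix A.4 constructs further regular kernels. In a general space $\M$, a perturbation kernel with $K(x,\{x\})\ge c>1/2$ for all $x$ is injective, by the triangle inequality in total variation.

\section{Concluding remarks}

With four visits, the small error assumption in geodesic mixed effects models can be replaced by invertibility of the noise. Injectivity gives consistency in general spaces, and regularity gives the Euclidean rate on manifolds. The confidence set remains valid when both conditions fail, although it need not then shrink.

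Several questions remain. We give no rate for singular or infinite-dimensional spaces, or for injective noise of fixed size that is too smooth to satisfy (K1). The constants are not explicit, and we do not study the limit law of $\hat\zeta$ or the cost of solving the infinite-dimensional problem \eqref{eq:est}. Theorem~\ref{thm:three} also leaves open whether three visits allow root-$n$ point estimation when regularity is taken for granted.

\section*{A. Proofs}

Throughout we use $\E\|\hat\LL_n-\LL(\mu)\|^2\le B^2/n$. With \eqref{eq:est}, this gives
\begin{equation}\label{eq:fit}
\big[\E\|\LL(\hat\mu)-\LL(\mu)\|^2\big]^{1/2}\le3Bn^{-1/2}.
\end{equation}
Every $\mu'$ in the definition of $\mathcal C_n$ satisfies
\begin{equation}\label{eq:ball}
\|\LL(\mu')-\LL(\mu)\|\le r_n+\|\hat\LL_n-\LL(\mu)\|.
\end{equation}

\subsection*{A.1. Proof of Theorem~\ref{thm:id}}

The first lemma is a flat extension argument in the sense of Curto and Fialkow (1996); see also Vandermeulen and Scott (2019) and Newman (2026).

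\begin{lem}\label{lem:static}
Let $K$ be injective, $X$ a random point of $D$, and $P$ a random law on $\M$. If $\E P^{\otimes4}=\E K(X)^{\otimes4}$, then $P$ and $K(X)$ have the same distribution.
\end{lem}

\begin{proof}
Let $\nu$ be the law of $X$. By injectivity and the Hahn--Banach theorem, $\{Kg:g\in C(\M)\}$ is dense in $C(D)$, hence in $L^2(\nu)$. Equality of second moments shows that $U(Kg)=Pg$ is well defined and extends to an isometry on $L^2(\nu)$, with $U1=1$. Equality of moments up to order four gives
\[
\E(Pg_1\,Pg_2-Pg)^2=\int(Kg_1\,Kg_2-Kg)^2\,d\nu .
\]
Letting $Kg\to Kg_1Kg_2$ yields $U(Kg_1Kg_2)=Pg_1\,U(Kg_2)$. Since $Kg_1$ and $Pg_1$ are bounded, $U(Kg_1\cdot f)=Pg_1\,Uf$ for all $f\in L^2(\nu)$. By induction, $U(\prod_iKg_i)=\prod_iPg_i$ for all finite products. Taking inner products with $1$ shows that all mixed moments agree. The Stone--Weierstrass theorem completes the proof.
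\end{proof}

For (i), changing one subject changes $\|\hat\LL_n-\LL(\mu)\|$ by at most $2B/n$. The bounded differences inequality shows that this norm is at most $r_n$ with probability at least $1-\alpha$.

For (ii), suppose that $\mu'\in\PP$ gives the same law to $(W_1,\dots,W_4)$ as $\mu$. For continuous $w=w(t)$ we have $\E_{\mu'}(Qw-\tau w)^2=0$. So $Q$ has time marginal $\tau$ almost surely, and we may write $Q=\tau(dt)P_t(dy)$.

Let $I_l(t)$ be the dyadic interval of length $2^{-l}$ containing $t$, and let $P_t^l$ be the law of $Y$ under $Q$ given $T\in I_l(t)$. By martingale convergence and Fubini's theorem, for almost every $t$ we have $P_t^l\to P_t$ weakly, $\mu'$-almost surely. Under $\mu$ the limit is $K(\gamma(t))$. Moreover $\E(P_t^l)^{\otimes4}$ is the law of $(Y_1,\dots,Y_4)$ given that all four times lie in $I_l(t)$, which is the same in both models. Hence
\[
\E_{\mu'}P_t^{\otimes4}=\E_\mu K(\gamma(t))^{\otimes4}\quad\text{for almost every }t.
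\]
By Lemma~\ref{lem:static} and Fubini's theorem, $\mu'$-almost surely we have $P_t=K(x_t)$ with $x_t\in D$ for almost every $t$. Since $\gamma(t)$ is a Fr\'echet mean of $P_t$, it equals $x_t$. Thus $\mu'\in\PP(K)$.

For a model in $\PP(K)$ and a bounded function $f$, the signed measure $\E\{f(Z)Q^{\otimes2}\}$ determines
\[
\E\{f(Z)\,Kg(\gamma(s))\,Kg'(\gamma(t))\},\qquad g,g'\in C(\M),
\]
for almost all $(s,t)$, and by continuity for $(s,t)=(0,1)$. As $K$ has dense range, it determines $\E\{f(Z)h(\gamma)\}$ for all $h\in C(\G)$. Letting $f$ vary proves (ii).

For (iii), the linear functionals of $\Phi$ are dense in $C(\W)$, so $\LL(\mu')$ determines $\E_{\mu'}\{\varphi(Z)Q^{\otimes4}\}$. By the preceding argument, $\LL(\mu')=\LL(\mu)$ implies $\E_{\mu'}(\varphi h)=\E_\mu(\varphi h)$ for all continuous $h$. By compactness of $\PP$, the convergence $\LL(\mu_l)\to\LL(\mu)$ therefore implies $\E_{\mu_l}(\varphi h)\to\E_\mu(\varphi h)$. Under (R0), $M_k(\cdot\,;\mu_l)$ then converges to $M_k(\cdot\,;\mu)$, uniformly by equicontinuity. So all its minimizers converge to $\zeta_k$. Now apply \eqref{eq:fit} and \eqref{eq:ball}. \qed

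\subsection*{A.2. Quadratic relations}

Assume (G) and (A1), and let $K$ be regular. Constants may depend on $\M,D,D^+,K,\tau$. Let $\G^\circ$ be the set of geodesics lying in $\operatorname{int}D^+$. It is an open subset of $\mathbb R^{2m}$ that contains the compact set $\G_D$. Fix $\chi_{\G}\in C_c^\infty(\G^\circ)$ equal to one on an open neighborhood $\G^1$ of $\G_D$.

\medskip\noindent\emph{A right inverse.}
The map $K:C^\infty(\T^m)\to C^\infty(D^+)$ is onto by (K1) and continuous by the closed graph theorem. By the open mapping theorem for Fr\'echet spaces, there is an integer $j_0$ such that each smooth $f$ equals $Kg$ for some $g$ with $\|g\|_{H^{2q}(\T^m)}\le C\|f\|_{C^{j_0}}$. The solution of minimal $H^{2q}$ norm is linear in $f$. It therefore defines a bounded operator $R:H^{j_0+q}(\T^m)\to H^{2q}(\T^m)$ with $KRf=f$ on $D^+$.

Let $R$ act on the space variable with time held fixed. With $j=j_0+3q$, this gives a bounded operator $R:H^j\to H^{2q}$ on $\T^q$. For every geodesic in $D^+$,
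\[
Q_\gamma(Rf)=\lambda_\gamma(f),\qquad\text{where}\quad\lambda_\gamma(f)=\int f(t,\gamma(t))\,\tau(dt).
\]
For $(\gamma,Q)\in\A$ define
\[
u=Q\circ R\in H^{-j},\qquad e=u-\lambda_\gamma .
\]
The map $(\gamma,Q)\mapsto e$ is continuous from $\A$ to $H^{-j}$. It vanishes on $\A_0=\{(\gamma,Q_\gamma):\gamma\in\G_D\}$.

\medskip\noindent\emph{Two positions determine a geodesic.}
Choose $\chi\in C_c^\infty(\operatorname{int}\M)$ equal to one on $D^+$. Let $\epsilon>0$ be small. For $s\in[0,\epsilon]$, $t\in[1-\epsilon,1]$ and $x,x'\in\operatorname{supp}\chi$, the geodesic
\[
\gamma_{s,x,t,x'}(v)=\exp_x\Big(\frac{v-s}{t-s}\log_xx'\Big),\qquad v\in[0,1],
\]
then stays in $\M$. Choose smooth $w_0,w_1$ supported in $(0,\epsilon)$ and $(1-\epsilon,1)$, with $\tau w_0=\tau w_1=1$. For $F\in C^\infty(\M^2)$ put
\[
F^\sharp(s,x;t,x')=w_0(s)w_1(t)\chi(x)\chi(x')F(\gamma_{s,x,t,x'}),\qquad SF=(R\otimes R)F^\sharp .
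\]
The map $F\mapsto F^\sharp$ is linear and continuous into $C^\infty(\T^q\times\T^q)$. For every geodesic in $D^+$,
\begin{equation}\label{eq:two}
Q_\gamma^{\otimes2}(SF)=\lambda_\gamma^{\otimes2}(F^\sharp)=F(\gamma).
\end{equation}

\medskip\noindent\emph{The defect.}
In the Hilbert space $\mathcal H=H^{2q}\otimes H^{2q}$, consider the closed subspace
\[
\mathcal I=\{\Psi\in\mathcal H:Q_\gamma^{\otimes2}\Psi=0\text{ for all }\gamma\in\G_D\}.
\]
Its elements are the quadratic relations satisfied by the true model. The amount by which $Q$ violates them is
\[
\Delta(Q)=\sup\{|Q^{\otimes2}\Psi|:\Psi\in\mathcal I,\ \|\Psi\|_{\mathcal H}\le1\},
\]
which is weakly continuous in $Q$.

\begin{lem}\label{lem:zero}
If $(\gamma,Q)\in\A$ and $\Delta(Q)=0$, then $(\gamma,Q)\in\A_0$.
\end{lem}

\begin{proof}
The functional $\Theta(F)=Q^{\otimes2}S(\chi_{\G}F)$ is continuous on $C^\infty(\G^\circ)$. By \eqref{eq:two} and $\Delta(Q)=0$, it annihilates functions that vanish on $\G_D$.

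For smooth $g$, the function $F_g(\gamma')=Q_{\gamma'}g$ is smooth on $\G^\circ$. Also $g\otimes g'-S(\chi_{\G}F_gF_{g'})\in\mathcal I$, so $Qg\,Qg'=\Theta(F_gF_{g'})$. Since $F_1=1$, this gives
\begin{equation}\label{eq:mult}
Qg=\Theta(F_g),\qquad\Theta(F_gF_{g'})=\Theta(F_g)\Theta(F_{g'}).
\end{equation}

Given $f\in C^\infty(\M)$ and $s\in[0,1]$, take $g(t,y)=w(t)g_0(y)$. Here $g_0$ is smooth with $Kg_0=f$ on $D^+$, and $w\,d\tau$ is a probability measure that concentrates at $s$. Then $F_g$ converges in $C^\infty(\G^\circ)$ to the function $f_{[s]}(\gamma')=f(\gamma'(s))$. Hence
\[
\Theta(f_{[s]}f'_{[t]})=\Theta(f_{[s]})\,\Theta(f'_{[t]})\qquad\text{for all }s,t\in[0,1].
\]
With $s=t$, the map $f\mapsto\Theta(f_{[s]})$ is a unital multiplicative functional on $C^\infty(\M)$, hence evaluation at a point $x_s$. With $(s,t)=(0,1)$, and since products span a dense subspace of $C^\infty(\M^2)$, $\Theta$ is evaluation at the geodesic $\bar\gamma$ from $x_0$ to $x_1$. This geodesic lies in $\G_D$, because $\Theta$ annihilates functions vanishing there. By \eqref{eq:mult}, $Q=Q_{\bar\gamma}$. Uniqueness of the Fr\'echet mean of $K(x)$ gives $\gamma=\bar\gamma$.
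\end{proof}

The next lemma supplies the relations needed for a quantitative bound. Identity \eqref{eq:score} is a local, first-order form of the fact that Fr\'echet regression on time reproduces geodesics (Bhattacharjee and M\"uller, 2023, Theorem 1).

\begin{lem}\label{lem:score}
There is a smooth $\Lambda:\T^q\times\T^q\to\mathbb R^m$ such that
\[
V_\gamma(s,x)=\int\Lambda(s,x;t,\gamma(t))\,\tau(dt)
\]
satisfies
\begin{equation}\label{eq:score}
V_\gamma(s,\gamma(s))=0\qquad(\gamma\in\G,\ s\in[0,1]).
\end{equation}
Moreover $V_\gamma(s,x)=A_\gamma(s,x)\{x-\gamma(s)\}$ on $\W$, where the matrix $A_\gamma(s,x)$ is smooth in $(\gamma,s,x)$ and $\|A_\gamma+I\|\le1/2$.
\end{lem}

\begin{proof}
Let $\kappa$ be smooth, positive on $(-1,1)$ and zero elsewhere. For $0<b<1/2$ and $v=(t-s)/b$, take the local linear weights
\[
\omega(s,t)=\frac{\kappa(v)}b\,\frac{m_2(s)-m_1(s)v}{m_0(s)m_2(s)-m_1(s)^2},\qquad
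m_i(s)=\int\frac{\kappa(v)}b\,v^i\,\tau(dt).
\]
They are smooth on $[0,1]^2$, vanish for $|t-s|\ge b$, and satisfy $\int\omega(s,t)\tau(dt)=1$ and $\int\omega(s,t)(t-s)\tau(dt)=0$. At least half of each window lies in $[0,1]$. By (A1), the denominator is therefore bounded below, and $\int|\omega(s,t)|\tau(dt)\le C_\tau$ with $C_\tau$ independent of $b$.

Let $\chi_0\in C_c^\infty(\mathbb R^m)$ equal one on the unit ball, and put
\[
\ell(x,x')=x'-x+\chi_0\{(x'-x)/\varepsilon\}\,\{\log_xx'-(x'-x)\}.
\]
The last factor vanishes to second order on the diagonal. Hence $\partial_x\ell=-I+O(\varepsilon)$ uniformly on $\M^2$. Choose $\varepsilon$ so that $C_\tau\|\partial_x\ell+I\|\le1/2$. Then choose $b$ so that $|\gamma(t)-\gamma(s)|\le\varepsilon$ whenever $\gamma\in\G$ and $|t-s|\le b$.

Let $\Lambda$ be a smooth extension of $\omega(s,t)\ell(x,x')$ from $\W^2$. Where $\omega(s,t)\ne0$,
\[
\ell(\gamma(s),\gamma(t))=\log_{\gamma(s)}\gamma(t)=(t-s)\dot\gamma(s).
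\]
This proves \eqref{eq:score}. Also $\|\partial_xV_\gamma+I\|\le1/2$ on $\W$. Take $A_\gamma(s,x)$ to be the average of $\partial_xV_\gamma(s,\cdot)$ over the coordinate segment from $\gamma(s)$ to $x$.
\end{proof}

Put $J=j+q+1$, so that $H^J\subset C^{j+1}$. For a vector function $a$ on $\T^q$, write $a\cdot\Lambda$ for $(w,w')\mapsto a(w)\cdot\Lambda(w,w')$.

\begin{lem}\label{lem:key}
For $\gamma\in\G^\circ$ and $f\in H^J$ there are $\Psi_{\gamma,f}\in\mathcal I$ and $a=a_{\gamma,f}\in(H^j)^m$, both linear in $f$, with $\|\Psi_{\gamma,f}\|_{\mathcal H}+\|a\|_j\le C\|f\|_J$, such that
\begin{equation}\label{eq:key}
Q^{\otimes2}\Psi_{\gamma,f}=e(f)+e^{\otimes2}(a\cdot\Lambda)\qquad\text{whenever }(\gamma,Q)\in\A .
\end{equation}
If $f=f_\gamma(w)$ is jointly smooth in $(\gamma,w)$, then so is $a$, and $\gamma\mapsto\Psi_{\gamma,f_\gamma}$ is smooth into $\mathcal I$. Their derivatives are bounded in terms of those of $f$.
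\end{lem}

\begin{proof}
Put $L(x_0,x)=\int\log_{x_0}y\,K(x,dy)$. This is smooth on $\M\times D^+$, because $K$ is continuous on $C^\infty$. Centering gives $L(x,x)=0$. Hence $\partial_2L(x,x)=-\partial_1L(x,x)$, which is invertible on $D^+$ by (K2). Define
\[
\beta(s)=\{\partial_2L(\gamma(s),\gamma(s))\}^{-\top}\nabla_xf(s,\gamma(s)),
\]
\[
\tilde f(s,x)=f(s,x)-f(s,\gamma(s))-\beta(s)\cdot L(\gamma(s),x).
\]
Both $\tilde f$ and $\nabla_x\tilde f$ vanish at $x=\gamma(s)$. On $[0,1]\times D^+$ set
\[
a(s,x)=A_\gamma(s,x)^{-\top}\int_0^1\nabla_x\tilde f\big(s,\gamma(s)+v\{x-\gamma(s)\}\big)\,dv .
\]
Then $a\cdot V_\gamma=\tilde f$ there, so that
\begin{equation}\label{eq:div}
a(s,\gamma(s))=0,\qquad(f-a\cdot V_\gamma)(s,x)=f(s,\gamma(s))+\beta(s)\cdot L(\gamma(s),x).
\end{equation}

On $\W$ let $g_1(s,y)=\beta(s)\cdot\log_{\gamma(s)}y$. The $C^j$ norms of $a$ and $g_1$ are at most $C\|f\|_J$. Extend both to $\T^q$ by Stein's extension operator followed by a fixed cutoff. This operator is linear and bounded on the Sobolev spaces of all nonnegative integer orders over a Lipschitz domain (Stein, 1970, Chapter VI). Define
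\[
g=R(f-a\cdot V_\gamma)-g_1-\lambda_\gamma(f),\qquad
\Psi_{\gamma,f}=g\otimes1+(R\otimes R)(a\cdot\Lambda).
\]
The norm bound and the smoothness statements follow from these formulas.

To see that $\Psi_{\gamma,f}\in\mathcal I$, let $\gamma'\in\G_D$. We have $Q_{\gamma'}g_1=\int\beta(s)\cdot L(\gamma(s),\gamma'(s))\tau(ds)$, so \eqref{eq:div} gives $Q_{\gamma'}g=0$. By \eqref{eq:score} applied to $\gamma'$,
\[
Q_{\gamma'}^{\otimes2}(R\otimes R)(a\cdot\Lambda)=\int a(s,\gamma'(s))\cdot V_{\gamma'}(s,\gamma'(s))\,\tau(ds)=0 .
\]

Now let $(\gamma,Q)\in\A$. The points $\gamma(t)$ are interior to $\M$, so the first-order condition for the conditional Fr\'echet means gives $Qg_1=0$. Also $u(a\cdot V_\gamma)=(u\otimes\lambda_\gamma)(a\cdot\Lambda)$. Therefore
\[
Q^{\otimes2}\Psi_{\gamma,f}=u(f)-\lambda_\gamma(f)+(u\otimes u-u\otimes\lambda_\gamma)(a\cdot\Lambda)
=e(f)+(u\otimes e)(a\cdot\Lambda).
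\]
Finally $(\lambda_\gamma\otimes e)(a\cdot\Lambda)=0$, since $a(s,\gamma(s))=0$. This proves \eqref{eq:key}.
\end{proof}

\begin{lem}\label{lem:bound}
There is a relatively open set $\mathcal N\subset\A$, containing $\A_0$, on which $\gamma\in\G^1$ and $\|e\|_{-J}\le C\Delta(Q)$. On $\A\setminus\mathcal N$, $\Delta$ is bounded below by a positive constant.
\end{lem}

\begin{proof}
Since $\Lambda$ is smooth, the function $w\mapsto e\{\Lambda(w,\cdot)\}$ has $C^j$ norm at most $C\|e\|_{-J}$. Thus
\[
|e^{\otimes2}(a\cdot\Lambda)|\le C\|e\|_{-j}\,\|a\|_j\,\|e\|_{-J}.
\]
Taking the supremum over $\|f\|_J\le1$ in \eqref{eq:key} gives
\[
\|e\|_{-J}\le C_1\Delta(Q)+C_1\|e\|_{-j}\|e\|_{-J}.
\]
Let $\mathcal N=\{(\gamma,Q)\in\A:\gamma\in\G^1,\ C_1\|e\|_{-j}<1/2\}$. On this set the last term can be absorbed into the left side. The complement of $\mathcal N$ is compact, and $\Delta$ has no zero on it by Lemma~\ref{lem:zero}.
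\end{proof}

\subsection*{A.3. Proofs of Theorems~\ref{thm:lip} and \ref{thm:rate} and Corollary~\ref{cor:small}}

\begin{lem}\label{lem:cert}
Under the conditions of Theorem~\ref{thm:lip}, there are $\Gamma$ and $\psi_h$, $h\in\mathcal F$, in a bounded subset of $(H^q)^{\otimes4}$, such that for all $(\gamma,Q)\in\A$,
\[
Q^{\otimes4}\Gamma=\Delta^2(Q),\qquad|h(\gamma)-Q^{\otimes4}\psi_h|\le C\Delta^2(Q).
\]
\end{lem}

\begin{proof}
Let $(\Psi_i)$ be an orthonormal basis of $\mathcal I$ and put $\Gamma=\sum_i\Psi_i\otimes\Psi_i$. The embedding $H^{2q}\to H^q$ is Hilbert--Schmidt, because $\sum_{\xi\in\mathbb Z^q}(1+|\xi|^2)^{-q}<\infty$. So is its tensor square. The series therefore converges absolutely in $(H^q)^{\otimes4}$, and $Q^{\otimes4}\Gamma=\sum_i(Q^{\otimes2}\Psi_i)^2=\Delta^2(Q)$.

For $h\in\mathcal F$ put
\[
f_\gamma(w)=\lambda_\gamma\{h^\sharp(w,\cdot)\}+\lambda_\gamma\{h^\sharp(\cdot,w)\},\qquad
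\Psi(\gamma)=\chi_{\G}(\gamma)\Psi_{\gamma,f_\gamma}.
\]
By Lemma~\ref{lem:key}, $\Psi$ is a smooth map from $\M^2$ to $\mathcal I$, with derivatives bounded uniformly over $\mathcal F$. These derivatives lie in $\mathcal I$, which is closed. Hence the function
\[
F_Q(\gamma')=Q^{\otimes2}\Psi(\gamma')
\]
and each of its derivatives are $O(\Delta(Q))$.

The operation $\sharp$ also applies to $\mathcal H$-valued functions. Define
\[
\psi_h=Sh\otimes1\otimes1-(R\otimes R\otimes\mathrm{id}_{\mathcal H})\Psi^\sharp\in\mathcal H\otimes\mathcal H .
\]
Its norm is bounded uniformly over $\mathcal F$, and $Q^{\otimes4}\psi_h=u^{\otimes2}(h^\sharp)-u^{\otimes2}(F_Q^\sharp)$.

Let $(\gamma,Q)\in\mathcal N$, and substitute $u=\lambda_\gamma+e$. By \eqref{eq:two},
\begin{align*}
u^{\otimes2}(h^\sharp)&=h(\gamma)+e(f_\gamma)+O(\|e\|_{-J}^2),\\
u^{\otimes2}(F_Q^\sharp)&=F_Q(\gamma)+O(\|e\|_{-J}\,\Delta(Q)).
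\end{align*}
For $f=f_\gamma$, the functions $a\cdot\Lambda$ are bounded in $C^\infty$. So \eqref{eq:key} gives
\[
F_Q(\gamma)=e(f_\gamma)+O(\|e\|_{-J}^2).
\]
The terms $e(f_\gamma)$ cancel, and Lemma~\ref{lem:bound} yields $Q^{\otimes4}\psi_h=h(\gamma)+O(\Delta^2(Q))$. Outside $\mathcal N$ the same bound holds, because $h(\gamma)$ and $Q^{\otimes4}\psi_h$ are bounded and $\Delta$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Write $\delta=\|\LL(\mu')-\LL(\mu)\|$ and $\rho=\rho_K(\mu)$. For $\psi\in(H^q)^{\otimes4}$, duality gives
\[
\big|(\E_{\mu'}-\E_\mu)\{\varphi(Z)\,Q^{\otimes4}\psi\}\big|\le\|\psi\|\,\delta .
\]
For $\gamma\in\G_D$, the functional $Q_\gamma^{\otimes2}$ vanishes on $\mathcal I$, so $\Delta(Q)\le C\|Q-Q_\gamma\|_{-2q}$. Thus $\E_\mu\Delta^2\le C\rho^2$. Taking $\psi=\Gamma$ and the constant coordinate of $\varphi$ gives $\E_{\mu'}\Delta^2\le C(\rho^2+\delta)$. By Lemma~\ref{lem:cert},
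\[
\big|(\E_{\mu'}-\E_\mu)\{\varphi(Z)h(\gamma)\}\big|\le\|\psi_h\|\,\delta+C(\E_\mu\Delta^2+\E_{\mu'}\Delta^2)\le C(\delta+\rho^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The first bound follows from Theorem~\ref{thm:lip} and \eqref{eq:fit}. For the others, by \eqref{eq:fit} and \eqref{eq:ball}, it suffices to show that
\begin{equation}\label{eq:zeta}
d(\zeta',\zeta(\mu))\le C(\delta+\rho^2)\qquad\text{for all }\mu'\in\PP,\ \zeta'\in\zeta(\mu').
\end{equation}
Since $\M$ is bounded, we may assume that $\delta$ is small. The first two moments of $Z$ differ by $O(\delta)$ between the two models. So $s_\mu=\theta\cdot\varphi$ and $s_{\mu'}=\theta'\cdot\varphi$, with $|\theta|\le C$ and $|\theta'-\theta|\le C\delta$.

The functions
\[
\gamma\mapsto\frac{d^2(x,\gamma(k))-d^2(x',\gamma(k))}{d(x,x')},\qquad x\ne x',
\]
form a bounded set in $C^\infty$, because $d^2$ is smooth and $d$ is comparable to the coordinate distance. Use (R1), the minimality of $\zeta_k'$, and Theorem~\ref{thm:lip} for this set:
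\begin{align*}
c_0\,d^2(\zeta_k',\zeta_k)
&\le\{M_k(\zeta_k';\mu)-M_k(\zeta_k;\mu)\}-\{M_k(\zeta_k';\mu')-M_k(\zeta_k;\mu')\}\\
&\le C\,d(\zeta_k',\zeta_k)\,(\delta+\rho^2).
\end{align*}
This proves \eqref{eq:zeta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Take $K(x)=\delta_x$. For $g\in H^{2q}\subset C^2$,
\[
g(t,y)-g(t,\gamma(t))=\nabla_yg(t,\gamma(t))\cdot\log_{\gamma(t)}y+O\{\|g\|_{2q}\,d^2(\gamma(t),y)\}.
\]
The linear term has $Q$-integral zero by centering. Hence $\|Q-Q_\gamma\|_{-2q}\le C\sigma^2$ and $\rho_K^2(\mu)\le C\sigma^4$.
\end{proof}

\subsection*{A.4. Proof of Theorem~\ref{thm:three}}

The map $y\mapsto d^2(\cdot,y)$ is Lipschitz into $C^2(\M)$. So if $x\in D^+$ and $\int d(x,y)P(dy)$ is small enough, the Fr\'echet function of $P$ is $C^2$-close to $d^2(\cdot,x)$. It then has a unique minimizer, with positive definite Hessian and quadratic growth, and this minimizer is its only critical point in a fixed ball around $x$. Every law whose Fr\'echet mean is taken below is of this kind. Fix an open ball $O$ whose closure lies in $\operatorname{int}\M\setminus D^+$.

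\medskip\noindent\emph{Step 1: an affine family of laws with nonpolynomial mean.}
Let the curvature tensor $\mathrm{Rm}$ be nonzero at $x_*\in\operatorname{int}D$, and write $\exp=\exp_{x_*}$. The Hessian at $x_*$ of $\frac12d^2(\cdot,\exp v)$ is $I-\frac13\mathrm{Rm}(\cdot,v)v+O(|v|^3)$. So there are arbitrarily small $v$ for which the average of the Hessians for $v$ and $-v$ has an eigenvalue $1+\kappa$ with $0<|\kappa|<1$. Fix such a small $v$, and let $w$ be a corresponding unit eigenvector. For $u\in[0,1]$ put
\[
P_u=(1-u)\,\delta_{\exp(\theta w)}+\frac u2\{\delta_{\exp v}+\delta_{\exp(-v)}\}.
\]
At $\theta=0$ the Fr\'echet mean of $P_u$ is $x_*$. By the implicit function theorem, for small $\theta$ its mean $b(u)$ satisfies
\[
\log_{x_*}b(u)=\theta\,\vartheta(u)\,w+O(\theta^2),\qquad\vartheta(u)=\frac{1-u}{1+\kappa u}.
\]
If $u$ has law $\pi$, the Fr\'echet mean of $b(u)$ likewise has logarithm $\theta\,(\pi\vartheta)\,w+O(\theta^2)$.

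We match moments as in Vandermeulen and Scott (2019). Give the point $u_i=i/(r+1)$, $0\le i\le r+1$, the mass $2^{-r}\binom{r+1}i$. Let $\pi$ consist of the masses with odd $i$, and $\pi'$ of those with even $i$. Both are probability laws, and $\pi$ is supported on $\{u_1,u_3\}$.

The difference $\pi-\pi'$ is a nonzero multiple of a finite difference of order $r+1$. It annihilates polynomials of degree at most $r$. It does not annihilate $\vartheta$, because no derivative of $\vartheta$ of positive order vanishes on $[0,1]$. Fix $\theta>0$ so small that the points $b(u_i)$ are distinct and interior to $D$, and their Fr\'echet means under $\pi$ and $\pi'$ differ.

\medskip\noindent\emph{Step 2: a component that enforces (K1).}
For $x\in\M$, let $N(x)$ be the law of $y_0+c(x+U)$, with $U$ uniform on $[0,1]^m$. Choose $y_0$ and $c>0$ so that all these laws are supported in a compact subset of $O$. For $f\in C_c^\infty(\mathbb R^m)$, the locally finite sum
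\[
G(y)=\sum_{l\in\{1,2,\dots\}^m}\partial_1\cdots\partial_mf(y-l)
\]
satisfies $\E G(x+U)=f(x)$, by telescoping. So every smooth function on $\M$ equals $Ng$ for a smooth $g$ supported in $O$.

Let $N_O$ be the uniform law on $O$, and put $\tilde N(x)=(1-\eta)N_O+\eta N(x)$. Let $N_u$ be the affine function of $u$ with $N_{u_i}=\tilde N(b(u_i))$ for $i=1,3$. The densities of the $N(x)$ are bounded. So for a small fixed $\eta>0$, $N_u$ is a probability law for all $u\in[0,1]$.

Put $P_u^\varepsilon=(1-\varepsilon)P_u+\varepsilon N_u$, and let $x_i$ be the Fr\'echet mean of $P_{u_i}^\varepsilon$. As $\varepsilon\to0$, $x_i\to b(u_i)$. So for small $\varepsilon>0$, the conclusions of Step 1 hold for the $x_i$. There is also an affine bijection $\Xi$, close to the identity, with $\Xi(x_i)=b(u_i)$ for $i=1,3$ and $\Xi(D^+)\subset\M$.

\medskip\noindent\emph{Step 3: the kernels.}
Choose smooth functions $0\le\chi_i\le1$ with disjoint supports near $x_*$ and $\chi_i(x_i)=1$. For $x\in D^+$ put
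\[
P(x)=\sum_i\chi_i(x)P_{u_i}+\Big\{1-\sum_i\chi_i(x)\Big\}\delta_x,\qquad N^*(x)=\tilde N(\Xi x),
\]
\[
\xi(x)=\int\log_xy\,P(x,dy)+\frac\varepsilon{1-\varepsilon}\int\log_xy\,N^*(x,dy).
\]
Let $\bar P(x)$ be the image of $P(x)$ under $y\mapsto\exp_x\{\log_xy-\xi(x)\}$, and define
\[
K(x)=(1-\varepsilon)\bar P(x)+\varepsilon N^*(x).
\]
Then $\int\log_xy\,K(x,dy)=0$. The law $\bar P(x)$ is supported close to $x$, hence in $\M\setminus O$. So $K$ is a perturbation kernel satisfying (K2), and it preserves smoothness. For $g$ supported in $O$, $Kg$ equals $\varepsilon\eta\,(Ng)\circ\Xi$ plus a constant. Together with $K1=1$, this proves (K1). Finally $\xi(x_i)=0$ for odd $i$, so $K(x_i)=P_{u_i}^\varepsilon$ for these $i$.

Define $K'$ in the same way, with $N^*(x)=\sum_i\chi_i(x)N_{u_i}+\{1-\sum_i\chi_i(x)\}N_O$. It is a perturbation kernel with $K'(x_i)=P_{u_i}^\varepsilon$ for all $i$.

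Under $\mu$, respectively $\mu'$, draw $u_i$ from $\pi$, respectively $\pi'$, and set $\gamma\equiv x_i$ and $Q=\tau\otimes P_{u_i}^\varepsilon$. Let $Z$ be independent of this draw, with a fixed law that has nonsingular covariance. Since $Q^{\otimes r}$ is a polynomial of degree at most $r$ in $u_i$, the laws of $r$ visits agree. Both models satisfy (R1), and their fixed effects differ.

If $r=2$, then $\pi'$ also has two atoms. Use two disjoint balls $O$ and $O'$, each carrying mass $\varepsilon/2$. Carry out Step 2 on $O$ with $i=1,3$, and on $O'$ with $i=0,2$. For $K$, use the first form of $N^*$ on $O$ and the second on $O'$. For $K'$, do the reverse. Both kernels are then regular. \qed

\subsection*{A.5. Proof of Proposition~\ref{prop:ex}}

(i) Put $\varrho=\{(\log_xy)^\top\Sigma(x)^{-1}\log_xy\}^{1/2}$. Since $e^{-\varrho}=\cosh\varrho-\sinh\varrho$, the density of $K(x)$ is a smooth function plus $\varrho$ times a smooth function that is nonzero on the diagonal. Near $D^+$, $K$ is therefore a classical pseudodifferential operator of order $-m-1$. Its principal symbol is a nonvanishing multiple of $\{\theta^\top\Sigma(x)\theta\}^{-(m+1)/2}$, so it is elliptic. Such an operator preserves smoothness and has an inverse modulo smoothing operators (H\"ormander, 1985, Section 18.1).

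Composing this inverse with an extension operator gives a smoothness-preserving operator $R_0$ with $KR_0=I+S_0$ on $D^+$, where $S_0:L^2(D^+)\to C^\infty(D^+)$ is continuous. By the Fredholm alternative, $X=\ker(I+S_0)^*$ is finite-dimensional, and every smooth $f\perp X$ equals $(I+S_0)f_1$ for some $f_1\in L^2$. Then $f_1=f-S_0f_1$ is smooth, so $f\in KC^\infty(\M)$.

If (K1) failed, a nonzero linear functional would annihilate $KC^\infty(\M)$, and hence $C^\infty\cap X^\perp$. It would therefore be integration against a nonzero element of $X$, which contradicts injectivity. The converse is immediate.

Under (K1), the identity $KR_0=I+S_0$ also shows that $K:H^{q}(\M)\to H^{q+m+1}(D^+)$ is onto. Surjectivity is an open condition in operator norm, and this operator depends continuously on $(k,\Sigma)$. Nearby kernels thus have dense range in $C(D^+)$. They are injective, and so satisfy (K1).

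(ii) By symmetry, $x$ is a critical point of the Fr\'echet function of $K(x)$. In nonpositive curvature, strong convexity gives uniqueness of the mean and (K2). On the unit sphere, $K(x)$ is supported in a ball of radius less than $\pi/2$ around $x$. This gives (K2). It also gives a unique Fr\'echet mean, lying in that ball (Afsari, 2011), which equals $x$ by rotational symmetry.

It remains to prove injectivity. Suppose that $\int K(x)\nu(dx)=0$. In nonpositive curvature, apply the Helgason--Fourier transform, with the ordinary Fourier transform on any Euclidean factor. On compactly supported measures this transform is injective and entire in the spectral parameter. It turns radial convolution into multiplication by the spherical transform (Helgason, 2008, Chapter III). The spherical transform of the noise is a nonzero entire function, so $\nu=0$.

On the sphere, for $0\le\theta<\pi/2$ and $\operatorname{Re}\lambda\ge0$, put
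\[
\phi_\lambda(\theta)=\E(\cos\theta+\mathrm iU_1\sin\theta)^\lambda,
\]
with $U$ uniform on $S^{m-1}$. This is holomorphic in $\lambda$ and bounded in modulus by $e^{\theta|\operatorname{Im}\lambda|}$. For integer $\lambda$ it is the normalized zonal harmonic of that degree. For $y$ near $o$, define
\[
a_1(\lambda)=\int\phi_\lambda\{d(y,x)\}\,\nu(dx),\qquad a_2(\lambda)=\int\phi_\lambda\{d(o,x)\}\,K(o,dx).
\]
By the Funk--Hecke formula, $a_1a_2$ vanishes at the nonnegative integers. It has exponential type less than $\pi$ in the right half-plane, so it vanishes identically by Carlson's theorem. Since $a_2(0)=1$, we get $a_1\equiv0$. Every spherical harmonic component of $\nu$ therefore vanishes near $o$, hence everywhere. So $\nu=0$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.} 139, 655--673.
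\item Bhattacharjee, S. and M\"uller, H.-G. (2023). Geodesic mixed effects models for repeatedly observed/longitudinal random objects. arXiv:2307.05726.
\item Cand\`es, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67, 906--956.
\item Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.
\item Curto, R. E. and Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119, no. 568.
\item Dai, X., Lin, Z. and M\"uller, H.-G. (2021). Modeling sparse longitudinal data on Riemannian manifolds. \emph{Biometrics} 77, 1328--1341.
\item Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. \emph{Ann. Statist.} 36, 665--685.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
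\item Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.
\item Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\item Helgason, S. (2008). \emph{Geometric Analysis on Symmetric Spaces}, 2nd ed. American Mathematical Society.
\item H\"ormander, L. (1985). \emph{The Analysis of Linear Partial Differential Operators III}. Springer.
\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\item Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. \emph{Biometrics} 38, 963--974.
\item Matabuena, M. and C\'amara, M. (2026). Random-effects algorithm for random objects in metric spaces. arXiv:2605.02693.
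\item McCormack, A. and Hoff, P. (2022). The Stein effect for Fr\'echet means. \emph{Ann. Statist.} 50, 3647--3676. Appendix numbering as in arXiv:2009.09101.
\item Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
\item Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.
\item Schiratti, J.-B., Allassonni\`ere, S., Colliot, O. and Durrleman, S. (2017). A Bayesian mixed-effects model to learn trajectories of changes from repeated manifold-valued observations. \emph{J. Mach. Learn. Res.} 18(133), 1--33.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Ann. Statist.} 47, 2704--2733.
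\item Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. \emph{Ann. Statist.} 50, 1859--1889.
\end{list}

\end{document}
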